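# Explicit DR-submodular Maximization: Structure and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for constrained DR-submodular maximization usually treat the objective as an oracle. Many applications instead give it explicitly, as a sum of terms with few variables each. Examples are quadratic programs, cut and coverage objectives, and mean-field bounds for factor models.

We determine the approximability of every such class, assuming the Unique Games Conjecture. For each finite family of local DR-submodular functions, a two-phase algorithm attains the optimal ratio over down-closed convex sets. It solves a semidefinite relaxation and then truncates coordinates. Over general convex sets, a linear relaxation is optimal. The matching hardness holds already for polytopes of transversal matroids.

In particular, the threshold for non-negative DR-submodular quadratic programming over a matroid polytope is $1/2$. Under a matroid constraint, the threshold is $1/2$ for Max-Cut and $3/4$ for vertex coverage, whereas a cardinality constraint permits about $0.858$ and $0.929$. MAP inference in determinantal point processes under a matroid constraint is also hard beyond $1/2$, as is maximizing its softmax extension.

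## 1 Introduction

Bian, Levy, Krause and Buhmann [1] gave $1/4$ and $1/e$ guarantees for maximizing a non-negative DR-submodular function over a down-closed convex set. The ratio has since risen to $0.401$ [2] and then to $2\sqrt3-3$ [3]. Oracle algorithms cannot exceed $0.478$ [4]; see [5, 6] for further progress in that model.

Oracle lower bounds hide the optimum inside the objective, so they do not settle the problem for concrete classes such as the quadratic and softmax objectives tested in [1]. That paper asked which properties of concrete problems an algorithm could exploit. There is reason to expect large gains: semidefinite programming approximates Max-Cut within $0.858$ even under a cardinality constraint [14, 15]. Under a general matroid constraint, however, the best ratio we know of is the $1/2$ obtained by linear programming [8, 16].

This paper determines how much can be gained from an explicit local objective. The contributions are as follows.

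- We construct a transversal matroid whose polytope contains all coordinate functions, while every point of low influence lies essentially below a constant after smoothing (Proposition 1). This is the main new tool.
- For every finite family $\Gamma$ of local functions we define a constant $\alpha(\Gamma)$. One algorithm attains it over all down-closed convex sets (Theorem 1), and exceeding it is Unique-Games-hard over matroid polytopes (Theorem 3).
- For general convex sets and for matroid base polytopes, the threshold is the worst ratio between a local function and its concave envelope (Theorems 2 and 3).
- We evaluate the thresholds for quadratics, cuts and coverage. The classical pipage-rounding ratios of [8] turn out to be optimal under matroid constraints (Corollary 1).

All hardness statements rely on the Unique Games Conjecture. The softmax extension is not local, and for it our bounds meet only as the kernel approaches the identity (Corollary 2).

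### 1.1 Problem Statement

**Notation.** Inequalities between vectors are coordinate-wise. A *grid* is a set $\Omega=\{0,1/m,\dots,1\}$. For a law $\mu$ on $\Omega$, put $\Sigma(\mu)=\operatorname{diag}(\mu)-\mu\mu^\top$. For a matroid $M$, we write $\mathcal P(M)$ for its independence polytope and $\mathcal B(M)$ for its base polytope.

The problem is
$$\max_{x\in\mathcal P}f(x),\tag{P}$$
where $\mathcal P\subseteq[0,1]^n$ is compact and convex, and $x^*$ denotes a maximizer. We assume that convex programs involving $\mathcal P$ can be solved in polynomial time, as is the case for a rational polytope with a separation oracle. Their arbitrarily small numerical errors are suppressed. The set $\mathcal P$ is *down-closed* if $0\le y\le x\in\mathcal P$ implies $y\in\mathcal P$.

**Definition 1 (DR-submodularity).** A function $\varphi$ is DR-submodular if, for each $i$ and $t\ge0$, the increment $\varphi(x+te_i)-\varphi(x)$ is non-increasing in $x$.

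A continuous DR-submodular function is concave in each coordinate. Hence
$$\mathbb E\,\varphi(Y_1,\dots,Y_q)\le\varphi(\mathbb EY_1,\dots,\mathbb EY_q)\quad\text{for independent }Y_1,\dots,Y_q.\tag{1}$$

**Definition 2 (Local objective).** Fix $q\ge2$ and a finite family $\Gamma$ of computable, continuous DR-submodular functions $[0,1]^q\to[0,1]$, not all zero. A *$\Gamma$-objective* is an explicitly listed sum
$$f(x)=\sum_e w_e\,\varphi_e\big(x_{e(1)},\dots,x_{e(q)}\big),\qquad \varphi_e\in\Gamma,\quad w_e\ge0,\quad\sum_ew_e\le1 .$$
A term may repeat a variable, and a function may ignore some of its arguments. We write $\omega$ for a common modulus of continuity of $\Gamma$ in the sup norm.

A promise problem is *UG-hard* if it is NP-hard under the Unique Games Conjecture, which is stated in Appendix A. Related work is discussed in Section 6.

## 2 Motivating Examples

**Quadratic programming.** Every DR-submodular quadratic that is non-negative on $[0,1]^n$ is a non-negative combination of
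$$1,\qquad x_i,\qquad 1-x_i,\qquad x_i(1-x_i),\qquad x_i(1-x_j)\quad(i\ne j).\tag{2}$$
The combination can be computed efficiently (Appendix E). Up to scaling, the whole class therefore comes from one finite family.

**Cuts and coverage.** The multilinear extension of a hypergraph cut is a sum of terms $1-\prod_jx_j-\prod_j(1-x_j)$. That of a coverage function is a sum of terms $1-\prod_j(1-x_j)$. For multilinear extensions of submodular set functions, pipage rounding turns a point of $\mathcal P(M)$ or $\mathcal B(M)$ into an independent set or a base without loss [9, 10]. The continuous and discrete problems thus have the same threshold.

**Mean-field inference.** Suppose a log-density is a weighted sum of non-negative submodular factors from a finite list. Its mean-field lower bound is the sum of their multilinear extensions and one binary entropy per variable. This is a local objective.

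**Softmax extension.** For a determinantal point process (DPP) with kernel $L$, MAP inference maximizes $\log\det L_S$ over feasible sets $S$. The softmax extension [21] is
$$f_L(x)=\log\det\big(I+\operatorname{diag}(x)(L-I)\big).$$
Its second-order expansion around $L=I$ is a DR-submodular quadratic.

## 3 Underlying Properties of Explicit DR-submodular Maximization

We first define the thresholds, and then construct the matroid that makes them tight. Omitted proofs are in Appendix B.

### 3.1 Pseudo-solutions and the Downward Gap

**Definition 3 (Pseudo-solution).** A pseudo-solution $\sigma$ of $f$ consists of a grid $\Omega$ and the following data:

- a law $\mu_i$ on $\Omega$ and vectors $(v_{i,a})_{a\in\Omega}$ for each variable $i$;
- a law $\mu_e$ on $\Omega^q$ for each term $e$, whose $j$-th marginal is $\mu_{e(j)}$.

They must satisfy
$$\langle v_{e(j),a},v_{e(l),b}\rangle=\mu_e(z_j=a,\,z_l=b)-\mu_{e(j)}(a)\,\mu_{e(l)}(b)\qquad(j\ne l),\tag{3}$$
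$$\operatorname{Gram}(v_{i,\cdot})\preceq\Sigma(\mu_i).\tag{4}$$

Condition (4) forces $\|v_{i,a}\|\le1$ and $\sum_av_{i,a}=0$. Let $x(\sigma)$ be the vector of means of the laws $\mu_i$, and put
$$\operatorname{val}(\sigma)=\sum_ew_e\,\mathbb E_{\mu_e}\varphi_e,\qquad \operatorname{box}(\sigma)=\max_{0\le y\le x(\sigma)}f(y).$$

**Definition 4 (The two gaps).** The *downward gap* and the *envelope gap* are
$$\alpha(\Gamma)=\inf_{f,\sigma}\frac{\operatorname{box}(\sigma)}{\operatorname{val}(\sigma)},\qquad \kappa(\Gamma)=\inf_{\varphi\in\Gamma,\;x}\frac{\varphi(x)}{\varphi^+(x)}.$$
Here $\varphi^+(x)=\max\{\mathbb E_\nu\varphi:\nu\text{ has mean }x\}$ is the concave envelope. Both infima are over positive denominators.

Neither constant refers to a constraint set. Since $\operatorname{box}(\sigma)\ge f(x(\sigma))\ge\kappa\operatorname{val}(\sigma)$, we have $\kappa\le\alpha\le1$.

Any law on $\Omega^q$ is a pseudo-solution of a single term on distinct variables: factor its covariance matrix to obtain the vectors. It follows that $\alpha=\kappa$ when all functions in $\Gamma$ are non-decreasing.

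After slight smoothing, a pseudo-solution tolerates perturbations.

**Lemma 1 (Stability).** For every grid $\Omega$ and $\delta\in(0,1)$ there is $\eta\in(0,1)$, depending only on $\Omega,q,\delta$, with the following property. Given a pseudo-solution $\sigma$, put
$$\tilde\mu_i=(1-\delta)\mu_i+\delta\operatorname{Unif}(\Omega),\qquad\tilde v_{i,a}=(1-\delta)v_{i,a}.$$
Let $\mu_i'$ be laws within $\eta$ of $\tilde\mu_i$ entrywise, and let $v'_{i,a}$ be vectors with $\sum_av'_{i,a}=0$. Suppose that, within each variable and each term, their inner products differ from those of $\tilde v$ by at most $\eta$. Then these data extend to a pseudo-solution $\sigma'$ with
$$\operatorname{val}(\sigma')\ge\operatorname{val}(\sigma)-(q+1)\delta,\qquad\|x(\sigma')-x(\sigma)\|_\infty\le2\delta .$$

### 3.2 A Matroid That Flattens Points of Low Influence

Let $\mu$ be a rational law on $\Omega$ with mean $\bar\mu$ and smallest atom $\beta>0$. Give $\Omega^R$ the product measure $\mu^R$.

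Let $T$ be the noise operator that resamples each coordinate independently with probability $\gamma\in(0,1)$. Let $E_r$ average over coordinate $r$. The *influence* of $r$ on a function $h$ is $\operatorname{Inf}_r(h)=\|h-E_rh\|_2^2$.

**Definition 5 (Hamming matroid).** Choose $N$ so that the following counts are integers. At each $z\in\Omega^R$ place $N\mu^R(z)$ *elements* and $N\bar\mu\,\mu^R(z)$ *slots*. An element may be matched to any slot whose location differs from its own in at most one coordinate. The resulting transversal matroid on the elements is $H(\mu,R)$.

The *profile* of a point of $\mathcal P(H(\mu,R))$ is the function $s:\Omega^R\to[0,1]$ that records its average over the elements at each location.

By integrality of the bipartite matching polytope, $s:\Omega^R\to[0,1]$ is a profile exactly when there is a flow $J\ge0$, supported on pairs at Hamming distance at most one, such that
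$$\sum_{z'}J(z,z')=s(z)\mu^R(z),\qquad\sum_zJ(z,z')\le\bar\mu\,\mu^R(z').\tag{5}$$
Profiles therefore form a convex set that is invariant under permuting the $R$ coordinates. All slots can be filled at once, so points of the base polytope have $\mathbb Es=\bar\mu$.

**Lemma 2 (Coordinate functions are feasible).** For every $r$, the point that assigns $z_r$ to each element at $z$ lies in $\mathcal B(H(\mu,R))$.

**Proposition 1 (Flattening).** There is $p=p(\beta,\gamma)>2$ such that, for every $R$, every profile $s$ with $\max_r\operatorname{Inf}_r(Ts)\le\tau$ satisfies
$$\big\|(Ts-\bar\mu)_+\big\|_2^2\le 2(\beta\gamma)^{-1/p}\,\tau^{1/2-1/p}.$$

**Proof sketch.** A profile can be brought below $\bar\mu$ by moving each unit of mass at most one Hamming step. Test this movement against $T(Ts-\bar\mu)_+$. By hypercontractivity, at most locations no single step changes this test function appreciably. So there was little excess to begin with.

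For intuition, take the uniform law on $\{0,1\}$. The half-cube $\{z_r=1\}$ reaches every slot in one step. The majority set has the same size but reaches only about half the slots. The matroid thus admits coordinate functions and excludes the majority-like functions that semidefinite rounding produces.

## 4 Algorithms for Explicit DR-submodular Maximization

Full proofs for this section are in Appendix C.

### 4.1 A Two-Phase Algorithm for Down-Closed Sets

Maximizing $\operatorname{val}(\sigma)$ on a fixed grid is a semidefinite program. To see this, stack the laws $\mu_i$ into a vector $\boldsymbol\mu$ and put $Z=\operatorname{Gram}(v)+\boldsymbol\mu\boldsymbol\mu^\top$. The vectors exist exactly when $Z\succeq\boldsymbol\mu\boldsymbol\mu^\top$. Condition (3) is linear in $Z$ and $\mu_e$, and (4) says that the $i$-th diagonal block satisfies $Z_{ii}\preceq\operatorname{diag}(\mu_i)$.

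Given $\Omega$ and $\delta$, take $\eta$ from Lemma 1 and put $d=\lceil8q^2|\Omega|^2/(\delta\eta^2)\rceil$. Consider tuples consisting of a law on $\Omega$ and $|\Omega|$ vectors in $\mathbb R^d$ that have norm at most $2$ and sum zero. Fix a finite $\eta/10$-net $\mathcal N$ of these tuples, measuring laws entrywise and each vector in Euclidean norm.

> **Algorithm 1: Relax and truncate**
>
> *Phase I*
> 1. Maximize $\operatorname{val}(\sigma)$ on the grid $\Omega$ subject to $x(\sigma)\in\mathcal P$. Put $x=x(\sigma)$.
>
> *Phase II*
>
> 2. Form $\tilde\mu,\tilde v$ as in Lemma 1. Draw a matrix $\Phi$ with $d$ rows and independent $N(0,1/d)$ entries.
> 3. Let the class $[i]$ of variable $i$ be a point of $\mathcal N$ nearest to $\big(\tilde\mu_i,(\Phi\tilde v_{i,a})_a\big)$.
> 4. For each $t\in\Omega^{\mathcal N}$, form the point $y_i=\min\{x_i,t_{[i]}\}$. Output the best one.

**Theorem 1.** For every $\Gamma$ and $\varepsilon>0$, there are constants $\Omega,\delta$ for which Algorithm 1 runs in polynomial time and, on every down-closed $\mathcal P$, returns $y\in\mathcal P$ with
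$$\mathbb Ef(y)\ge\alpha(\Gamma)f(x^*)-\varepsilon .$$

**Proof sketch.** Merging the variables of each class gives an instance with a constant number of variables. By Lemma 1, it has a pseudo-solution of almost the same value. Step 4 solves its box problem by enumeration. This merging technique is due to Raghavendra and Steurer [13].

### 4.2 General Convex Sets

**Theorem 2.** For every $\Gamma$ and $\varepsilon>0$, a polynomial-time algorithm returns, on every convex $\mathcal P$, a point $x\in\mathcal P$ with $f(x)\ge\kappa(\Gamma)f(x^*)-\varepsilon$. If $\Gamma$ is multilinear, there is no additive loss.

**Remarks on the two algorithms.** The second algorithm maximizes the sum of the local concave envelopes and does no rounding. The enumeration in Algorithm 1 has an enormous constant cost, but concrete families can avoid it. For quadratics, the single cap $y_i=\min\{x_i,1/2\}$ suffices.

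## 5 Matching Hardness Results

**Theorem 3 (Main theorem).** Let $\Gamma$ be any family as in Definition 2.

(a) For every $\rho>\alpha(\Gamma)$ there are constants $c_1>0$ and $c_0<\rho c_1$ for which the following is UG-hard. Given a $\Gamma$-objective $f$ and a transversal matroid $M$, distinguish
$$\max_{\mathcal P(M)}f\ge c_1\qquad\text{from}\qquad\max_{\mathcal P(M)}f\le c_0 .$$

(b) The same holds with $\kappa(\Gamma)$ in place of $\alpha(\Gamma)$ and $\mathcal B(M)$ in place of $\mathcal P(M)$.

In both parts, $M$ is a direct sum of matroids of bounded size, and no term of $f$ repeats a variable.

Theorems 1 and 2 are therefore optimal, assuming the conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For local objectives, matroid polytopes are as hard as arbitrary down-closed convex sets.

**Proof sketch.** Take a pseudo-solution that nearly attains the gap. Encode each label of a unique game by coordinate functions on Hamming matroids, one for each law $\mu_i$. Draw the terms from the laws $\mu_e$.

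A good labeling is feasible by Lemma 2 and earns nearly $\operatorname{val}(\sigma)$. If there is no good labeling, most averaged profiles have low influence. Proposition 1 then places them below $x(\sigma)$, and the invariance principle converts them into a random point of the box $[0,x(\sigma)]$. Their value is thus at most about $\operatorname{box}(\sigma)$. Appendix D gives the details.

**Corollary 1 (Exact thresholds).** Each ratio below is achievable in polynomial time under any matroid constraint. Every larger constant is UG-hard, even for transversal matroids.

| Objective | Threshold |
|---|---|
| Non-negative DR-submodular quadratics, over $\mathcal P(M)$ | $1/2$ |
| Max-Cut and Max-DiCut | $1/2$ |
| Cuts in $r$-uniform hypergraphs, $r\ge2$ | $1-(1-1/r)^r-r^{-r}$ |
| Vertex coverage in graphs | $3/4$ |
| Coverage with each item in $r$ sets, $r\ge2$ | $1-(1-1/r)^r$ |

The last four rows are weighted problems over independent sets. The first ratio is achievable over every down-closed convex set.

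**Corollary 2 (DPPs).** Fix $\delta\in(0,1/2]$, and consider kernels with $\|L-I\|\le\delta$ and $f_L\ge0$ on $[0,1]^n$.

(a) It is UG-hard to approximate $\max_{\mathcal P(M)}f_L$, or the maximum of $\log\det L_S$ over independent sets, within any constant above $1/2$.

(b) Over every down-closed convex set, $f_L$ can be maximized within ratio $1/2-\delta$.

Part (a) also applies to the class of all kernels with $f_L\ge0$. The earlier hardness factor for log-determinant maximization was $4/5$, proved without constraints and assuming only $\mathrm P\ne\mathrm{NP}$ [22]. Both corollaries are proved in Appendix E.

## 6 Related Work

**Submodular and DR-submodular maximization.** The oracle lower bounds in [4, 5] use symmetry gaps [10]. Dobzinski and Vondrák [11] turn symmetry gaps into computational hardness for succinctly represented functions, but not for a prescribed local family.

Relaxing each term and applying pipage rounding is the method of Ageev and Sviridenko [8], extended to matroids in [9]. Makarychev, Pittu and Vakilian [16] obtain $1/2$ for Max-Cut under a matroid. Du [7] studies concave roofs followed by downward recovery for DR-submodular polynomials. We claim no novelty for the algorithmic half of Corollary 1.

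**Constraint satisfaction.** Raghavendra [12] proved that a basic semidefinite program is optimal for unconstrained constraint satisfaction problems under the Unique Games Conjecture. Our objective follows his test and the reduction pattern of [18]. Phase II and Lemma 1 adapt [13].

Global cardinality constraints are treated in [14, 15, 25]. In particular, [15] proves hardness at about $0.858$ for Max-Cut and $0.929$ for vertex coverage. Linear objectives under local packing or covering constraints are treated in [23]. The small vertex boundary of majority is classical, and vertex expansion appears in hardness reductions in [24]. What is new here is the use of a matroid to impose the caps $y\le x(\sigma)$ on all low-influence solutions, and the exact thresholds that follow.

## 7 Conclusion

Under the Unique Games Conjecture, we have determined the approximation threshold of constrained DR-submodular maximization for every finite local family. It is the downward gap for down-closed sets and the envelope gap for general convex sets, and transversal matroids attain both. The threshold of the softmax extension for arbitrary kernels remains open, between $2\sqrt3-3$ [3] and $1/2$. Our reduction also does not cover partition matroids.

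# Appendix

## A Tools

**Unique Games Conjecture** ([17], in the regular form used in [18]). A unique game is a bipartite graph $(U,V,E)$, regular on the side $U$, with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\ell$ satisfies $uv$ if $\ell(v)=\pi_{uv}(\ell(u))$. The conjecture states that for every $\zeta>0$ there is $R$ such that the following two cases are NP-hard to distinguish:

- some labeling satisfies at least a $1-\zeta$ fraction of the edges;
- every labeling satisfies at most a $\zeta$ fraction.

**Fact 1** [20, Chapters 8 and 10]. In the setting of Section 3.2, there is $p=p(\beta,\gamma)>2$ such that $\|Th\|_p\le\|h\|_2$ for all $R$ and $h$. If $s$ takes values in $[0,1]$, then $\sum_r\operatorname{Inf}_r(Ts)\le1/\gamma$.

For a function $h$ on $(\Omega^R,\mu^R)$, define its multilinear polynomial
$$Q_h(\xi)=\sum_{z}h(z)\prod_{r}\big(\mu(z_r)+\xi_{r,z_r}\big).$$

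**Fact 2** (Invariance principle [19, Section 4], as used in [12]). Fix a law $\nu$ on $\Omega^q$ whose marginals $\nu_j$ have full support, numbers $\gamma,\varepsilon>0$, and a bounded, uniformly continuous $\Psi:\mathbb R^q\to\mathbb R$. There is $\tau>0$, independent of $R$, with the following property.

Let $h_j=Ts_j$ on $(\Omega^R,\nu_j^R)$, where $s_j$ takes values in $[0,1]$, and suppose all influences of each $h_j$ are at most $\tau$. Then
$$\Big|\mathbb E\Psi\big(h_1(z^1),\dots,h_q(z^q)\big)-\mathbb E\Psi\big(Q_{h_1}(G^1),\dots,Q_{h_q}(G^q)\big)\Big|\le\varepsilon .$$
Here the tuples $(z_r^1,\dots,z_r^q)$, $r\in[R]$, are independent samples from $\nu$. The blocks $(G^j_{r,a})_{j,a}$ are independent centered Gaussian vectors with the covariance of $(\mathbf 1[z^j_r=a])_{j,a}$.

This is usually stated for $\Psi$ with bounded derivatives up to order three. The version above follows by uniform approximation.

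## B Proofs for Properties

### B.1 Proof of Lemma 1

Write $\theta=1/|\Omega|$. Obtain $\tilde\mu_e$ from $\mu_e$ by independently replacing each position, with probability $\delta$, by a uniform value. This law has marginals $\tilde\mu_{e(j)}$ and satisfies (3) with the vectors $\tilde v$. All its atoms are at least $(\delta\theta)^q$. The value decreases by at most $q\delta$.

*Condition (4).* Let $\Pi$ project onto $\mathbf 1^\perp$. The map $\Sigma$ is concave and $\Sigma(\operatorname{Unif})=\theta\Pi$, so
$$\Sigma(\tilde\mu_i)-\operatorname{Gram}(\tilde v_{i,\cdot})\succeq\delta\theta\,\Pi .$$
The matrix $\Sigma(\mu_i')-\operatorname{Gram}(v'_{i,\cdot})$ annihilates $\mathbf 1$ and differs from the left side by at most $4\eta$ entrywise. It is therefore positive semidefinite for small $\eta$.

*Condition (3).* Fix a term $e$. The required pair marginals are
$$p_{jl}(a,b)=\mu'_{e(j)}(a)\mu'_{e(l)}(b)+\langle v'_{e(j),a},v'_{e(l),b}\rangle .$$
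Because the vectors of each variable sum to zero, $p_{jl}$ has marginals $\mu'_{e(j)}$ and $\mu'_{e(l)}$. Let $d_{jl}$ be $p_{jl}$ minus the corresponding marginal of $\tilde\mu_e$, and let $d_j=\mu'_{e(j)}-\tilde\mu_{e(j)}$. Then $|d_{jl}|\le3\eta$ and $|d_j|\le\eta$. Define
$$\Delta(z)=\theta^{q-2}\sum_{j<l}d_{jl}(z_j,z_l)-(q-2)\,\theta^{q-1}\sum_jd_j(z_j).$$

On positions $(j,l)$, the first sum has marginal $d_{jl}+(q-2)\theta(d_j+d_l)$, and the second sum cancels the extra part. Hence $\mu_e'=\tilde\mu_e+\Delta$ has pair marginals $p_{jl}$.

Since $|\Delta|\le3q^2\eta$, for small $\eta$ the measure $\mu'_e$ is a probability law and the value changes by at most another $\delta$. Finally, each mean moves by at most $\delta+|\Omega|\eta\le2\delta$. ∎

### B.2 Proof of Lemma 2

Put $J(z,z')=z_r\,\mu^R(z)\,\mu(z_r')$ when $z$ and $z'$ agree outside coordinate $r$, and $J(z,z')=0$ otherwise. The outflow at $z$ is $z_r\mu^R(z)$. The inflow at $z'$ is
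$$\sum_a a\,\mu(a)\,\mu^R(z')=\bar\mu\,\mu^R(z').$$
Spread $NJ(z,z')$ evenly over the corresponding element–slot pairs. This is a fractional matching that fills every slot and gives each element at $z$ the load $z_r$. ∎

### B.3 Proof of Proposition 1

For a function $h$, let $\partial h(z)$ be the maximum of $|h(z)-h(z')|$ over $z'$ at Hamming distance at most one from $z$. If $h\ge0$, then (5) and $s\le1$ give
$$\mathbb E[sh]=\sum_{z,z'}J(z,z')h(z)\le\sum_{z,z'}J(z,z')\big(h(z')+\partial h(z)\big)\le\bar\mu\,\mathbb Eh+\mathbb E\,\partial h .$$
Take $g=(Ts-\bar\mu)_+$ and $h=Tg$. Since $T$ is self-adjoint and fixes constants,
$$\|g\|_2^2=\mathbb E[(Ts-\bar\mu)g]=\mathbb E[(s-\bar\mu)h]\le\|\partial h\|_p,\tag{6}$$
where $p$ is given by Fact 1.

Write $D_r=I-E_r$. If $z'$ differs from $z$ only in coordinate $r$, then $h(z)-h(z')=D_rh(z)-D_rh(z')$. Each of these two values has absolute $p$-th power at most $\beta^{-1}(E_r|D_rh|^p)(z)$. Bounding the maximum over $r$ by a sum gives
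$$\|\partial h\|_p^p\le\frac{2^p}{\beta}\sum_r\|D_rh\|_p^p .$$

The operators $D_r$ and $T$ commute, so Fact 1 yields
$$\|D_rh\|_p\le\|D_rg\|_2\le\operatorname{Inf}_r(Ts)^{1/2}.$$
The last step holds because $g$ is a $1$-Lipschitz function of $Ts$, and such a function cannot increase a conditional variance. Therefore
$$\|\partial h\|_p^p\le\frac{2^p}{\beta}\,\tau^{p/2-1}\sum_r\operatorname{Inf}_r(Ts)\le\frac{2^p\,\tau^{p/2-1}}{\beta\gamma}.$$
Substituting into (6) proves the claim. ∎

## C Proofs for Algorithms

### C.1 Proof of Theorem 1

The output is feasible because $0\le y\le x\in\mathcal P$. The number of candidates is independent of the instance.

Round $x^*$ down to the grid. The result lies in $\mathcal P$ and defines a pseudo-solution with point masses and zero vectors. Hence
$$\operatorname{val}(\sigma)\ge f(x^*)-\omega(1/m).$$

Call a term *good* if $\Phi$ preserves all inner products among its vectors $\tilde v$ to within $\eta/2$. Each projected inner product is unbiased and has variance at most $2/d$. By Chebyshev's inequality and a union bound, a term is bad with probability at most $8q^2|\Omega|^2/(d\eta^2)\le\delta$. So the total weight $W$ of bad terms satisfies $\mathbb EW\le\delta$.

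For the analysis, delete the bad terms and the variables that occur in no good term. The remaining projected vectors have norm at most $2$. Moving to the net changes their inner products by at most $\eta/2$, so Lemma 1 applies.

Variables of the same class now have identical laws and vectors. Merging them preserves (3) and (4), since terms may repeat variables. We obtain a $\Gamma$-objective $f'$ on the classes and a pseudo-solution $\sigma'$ with
$$\operatorname{val}(\sigma')\ge\operatorname{val}(\sigma)-W-(q+1)\delta,\qquad|x(\sigma')_{[i]}-x_i|\le2\delta .$$

By Definition 4, some $0\le y'\le x(\sigma')$ has $f'(y')\ge\alpha\operatorname{val}(\sigma')$. Round $y'$ down to the grid to get $t$, and set $t=0$ on unused classes. For every remaining variable, $\min\{x_i,t_{[i]}\}$ is within $2\delta+1/m$ of $y'_{[i]}$. The deleted terms are non-negative, so
$$\mathbb Ef(y)\ge\alpha f(x^*)-\omega(1/m)-(q+2)\delta-\omega(2\delta+1/m).$$
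Choose $\delta$ and $1/m$ small enough. ∎

### C.2 Proof of Theorem 2

Maximize $\sum_ew_e\mathbb E_{\mu_e}\varphi_e$ over $x\in\mathcal P$ and laws $\mu_e$ on $\Omega^q$ with mean $(x_{e(j)})_j$. The objective and the added constraints are linear.

Round each position of each term of $x^*$ independently to adjacent grid points, preserving its mean. This shows that the optimum is at least $f(x^*)-\omega(1/m)$. If $\Gamma$ is multilinear, it is at least $f(x^*)$ already for $m=1$.

At an optimal solution, each term satisfies $\varphi_e\ge\kappa\varphi_e^+\ge\kappa\,\mathbb E_{\mu_e}\varphi_e$, where the first two functions are evaluated at $(x_{e(j)})_j$. Summing over the terms proves the theorem. ∎

## D Proof of Theorem 3

**The template.** For (a), fix a $\Gamma$-objective $f_0$ on $n_0$ variables and a pseudo-solution $\sigma$ with $\operatorname{box}(\sigma)<\rho\operatorname{val}(\sigma)$.

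For (b), choose $\varphi\in\Gamma$ and a point where $\varphi<\rho\varphi^+$. Round a law attaining the envelope to a fine grid. This gives a one-term objective $f_0$ and a pseudo-solution with $f_0(x(\sigma))<\rho\operatorname{val}(\sigma)$.

By Lemma 1 and continuity, we may assume that every $\mu_i$ is rational with all atoms at least some $\beta>0$, while keeping the strict inequality. Write $x=x(\sigma)$.

**Constants.** Fix a small $\varepsilon>0$ and put $\gamma=\varepsilon$. Choose the remaining constants in this order.

1. Choose $\tau$ so that Proposition 1 gives $\|(Ts-x_i)_+\|_2\le\varepsilon^2$ for each law $\mu_i$. Also require that Fact 2 holds with error $\varepsilon$ for each $\mu_e$ and the function
$$\Psi_e(y)=\varphi_e\big(\operatorname{clip}_{e(1)}y_1,\dots,\operatorname{clip}_{e(q)}y_q\big),$$
where $\operatorname{clip}_i$ projects onto $[0,x_i]$.
2. Choose $\zeta<\min\{\varepsilon,\ \varepsilon\gamma\tau^2/(4n_0)\}$, and take $R$ from the conjecture.
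3. Choose $N\ge q^2/(\varepsilon\beta^R)$ so that all counts in Definition 5 are integers for every $\mu_i$.

**The reduction.** Given a unique game, let $M$ be the direct sum of one copy of $H(\mu_i,R)$ for each pair $(v,i)\in V\times[n_0]$. Its elements are the variables of $f$. For a permutation $\pi$, define $\pi z$ by $(\pi z)_{\pi(r)}=z_r$.

For each term $e$ of $f_0$, consider the following experiment.

1. Choose $u\in U$ uniformly, and choose independent uniform neighbors $v_1,\dots,v_q$.
2. Draw $z^1,\dots,z^q\in\Omega^R$, with the tuples $(z^1_r,\dots,z^q_r)$ independent samples from $\mu_e$.
3. Independently for each $j$, obtain $\tilde z^j$ by resampling each coordinate of $z^j$ from $\mu_{e(j)}$ with probability $\gamma$.
4. Independently for each $j$, choose a uniform element at location $\pi_{uv_j}\tilde z^j$ in the copy $(v_j,e(j))$.

For each outcome, add $\varphi_e$ of the chosen elements to $f$, with weight $w_e$ times the probability of the outcome.

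Each location holds at least $N\beta^R$ elements, so the terms that repeat a variable have total weight at most $\varepsilon$. Delete them. The instance has polynomial size. Its weights can be made rational with arbitrarily small total error, which we ignore.

**Completeness.** Suppose $\ell$ satisfies a $1-\zeta$ fraction of the edges. In each copy $(v,i)$, use the point of Lemma 2 with $r=\ell(v)$. The resulting point lies in $\mathcal B(M)$.

With probability at least $1-q\zeta-q\gamma$, all $q$ edges are satisfied and coordinate $\ell(u)$ is never resampled. Conditioned on this event, the arguments of $\varphi_e$ have law $\mu_e$. The value is therefore at least
$$c_1=\operatorname{val}(\sigma)-(2q+1)\varepsilon .$$

**Soundness.** Suppose every labeling satisfies at most a $\zeta$ fraction of the edges. Take any point of $\mathcal P(M)$, and let $s_{v,i}$ be its profiles. Define
$$s_{u,i}(z)=\mathbb E_{v\sim u}\,s_{v,i}(\pi_{uv}z),\qquad h_{u,i}=Ts_{u,i}.$$
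By convexity and permutation invariance, $s_{u,i}$ is again a profile of $H(\mu_i,R)$.

Given $e,u,z^1,\dots,z^q$, the $q$ chosen elements are independent. By (1), the value of our point is at most $\mathbb E_uA_u$, where
$$A_u=\sum_ew_e\,\mathbb E\,\varphi_e\big(h_{u,e(1)}(z^1),\dots,h_{u,e(q)}(z^q)\big)\le1 .$$

*Step 1: most vertices have low influences.* Call $u$ *influential* if $\operatorname{Inf}_r(h_{u,i})>\tau$ for some $i$ and $r$, and label it with such an $r$. Give each $v$ a uniformly random label from the list
$$\{r:\operatorname{Inf}_r(Ts_{v,i})\ge\tau/2\text{ for some }i\}.$$
By Fact 1, this list has at most $2n_0/(\gamma\tau)$ entries. Vertices not labeled in this way receive arbitrary labels.

Influence is convex and here at most $1$. So, for an influential $u$ with label $r$, at least a $\tau/2$ fraction of its neighbors have $\pi_{uv}(r)$ in their list.

If an $\varepsilon$ fraction of $U$ were influential, this labeling would satisfy in expectation a fraction at least $\varepsilon\gamma\tau^2/(4n_0)>\zeta$ of the edges. Thus less than an $\varepsilon$ fraction is influential.

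*Step 2: the matroid imposes the caps.* Fix a vertex $u$ that is not influential, and write $h_i=h_{u,i}$. Proposition 1 gives $\mathbb E(h_i-x_i)_+\le\varepsilon^2$, so $\Pr[h_i>x_i+\varepsilon]\le\varepsilon$. Clipping the arguments therefore changes $A_u$ by at most $\omega(\varepsilon)+q\varepsilon$. Fact 2 now gives
$$A_u\le\sum_ew_e\,\mathbb E\,\Psi_e\big(Q_{h_{e(1)}}(G^1),\dots,Q_{h_{e(q)}}(G^q)\big)+\omega(\varepsilon)+(q+1)\varepsilon .\tag{7}$$

*Step 3: all terms use one point of the box.* Let $g_1,\dots,g_R$ be independent standard Gaussian vectors in the space of the vectors of $\sigma$. By (3) and (4), the Gaussians for term $e$ can be realized as
$$G^j_{r,a}=\langle v_{e(j),a},g_r\rangle+\xi^j_{r,a}.$$
Here the vectors $\xi^j_r$ are centered Gaussians, independent of each other and of $g$, with covariance $\Sigma(\mu_{e(j)})-\operatorname{Gram}(v_{e(j),\cdot})$.

Conditioned on $g$, the arrays $G^1,\dots,G^q$ are independent, and the law of $G^j$ depends only on the variable $i=e(j)$. We can therefore define
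$$y_i(g)=\mathbb E\big[\operatorname{clip}_iQ_{h_i}(G^j)\,\big|\,g\big]\in[0,x_i],$$
consistently across all terms and positions. Set $y_i=0$ for variables in no term.

By (1), the sum in (7) is at most $\mathbb E_gf_0(y(g))\le\operatorname{box}(\sigma)$. Adding the influential vertices, every point of $\mathcal P(M)$ has value at most
$$c_0=\operatorname{box}(\sigma)+\omega(\varepsilon)+(q+2)\varepsilon .$$
For small $\varepsilon$ we have $c_1>0$ and $c_0<\rho c_1$. This proves (a).

*Bases.* If the point lies in $\mathcal B(M)$, then $\mathbb Eh_i=x_i$. For a vertex $u$ that is not influential, Step 2 gives
$$\mathbb E|h_i-x_i|=2\,\mathbb E(h_i-x_i)_+\le2\varepsilon^2 .$$
By Markov's inequality, $A_u\le f_0(x)+\omega(\varepsilon)+2q\varepsilon$. Hence (b) holds with $c_0=f_0(x)+\omega(\varepsilon)+(2q+1)\varepsilon$. ∎

## E Proofs for the Concrete Objectives

### E.1 Proof of Corollary 1

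**The representation (2).** A DR-submodular quadratic has non-positive second-order coefficients. It therefore equals a multilinear submodular quadratic $f_1$ plus non-negative multiples of the functions $x_i(1-x_i)$. It agrees with $f_1$ on $\{0,1\}^n$, so $f_1\ge0$ there.

We use the standard network representation [26]. Write $f_1$ as a constant plus the capacity of a source–sink cut, where $x_i=1$ means that $i$ is on the source side. Arcs contribute the terms $x_i$, $1-x_i$ and $x_i(1-x_j)$.

Compute a maximum flow. The capacity of every cut is the flow value plus its residual capacity. In the residual representation, the constant is $\min_{\{0,1\}^n}f_1\ge0$ and all other coefficients are non-negative. By multilinearity, the identity extends to the cube.

**Algorithm for quadratics.** Replace each $x_i(1-x_j)$, $i\ne j$, by $\min\{x_i,1-x_j\}$. This gives a concave function $\hat f\ge f$. Let $x$ maximize it over $\mathcal P$, and put $y_i=\min\{x_i,1/2\}$. Then
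$$y_i\ge x_i/2,\qquad1-y_i\ge1-x_i,\qquad y_i(1-y_i)\ge x_i(1-x_i).$$
Moreover, $y_i(1-y_j)$ is at least $x_i/2$ if $x_i\le1/2$, and at least $(1-x_j)/2$ otherwise. So $f(y)\ge\hat f(x)/2\ge f(x^*)/2$. With pipage rounding, this covers Max-Cut and Max-DiCut.

**Algorithms for cuts and coverage.** Put $\lambda=\sum_{j\le r}x_j$. By the AM–GM inequality,
$$1-\prod_j(1-x_j)\ge1-\Big(1-\frac \lambda r\Big)^r,\qquad 1-\prod_j(1-x_j)-\prod_jx_j\ge1-\Big(1-\frac \lambda r\Big)^r-\Big(\frac \lambda r\Big)^r .$$
Both right sides are concave in $\lambda$ and vanish at $0$. The first is increasing, and the second is symmetric about $r/2$.

The two envelopes are at most $\min\{1,\lambda\}$ and $\min\{1,\lambda,r-\lambda\}$, respectively. So in each case $\kappa$ is at least the value of the right side at $\lambda=1$, which is the listed constant. Apply Theorem 2 and pipage rounding.

**Hardness.** Take one cut or coverage term and the uniform law on the $r$ unit vectors. Its value is $1$ and its mean is $(1/r,\dots,1/r)$.

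Both functions are non-decreasing on $[0,1/2]^r$. Thus $\operatorname{box}(\sigma)$ is the value at the mean, which is again the listed constant. Theorem 3(a) gives hardness over $\mathcal P(M)$, and pipage rounding transfers it to independent sets.

The case $r=2$ gives vertex coverage and Max-Cut. Max-Cut is a special case of both Max-DiCut and quadratic programming. ∎

### E.2 Proof of Corollary 2

Put $K=L-I$ and $X=\operatorname{diag}(x)$. Let $\lambda_k$ be the eigenvalues of $X^{1/2}KX^{1/2}$. Then $f_L(x)=\sum_k\log(1+\lambda_k)$, and we define
$$p_1(x)=\sum_k\lambda_k=\sum_iK_{ii}x_i,\qquad p_2(x)=\sum_k\lambda_k^2=\sum_{i,j}K_{ij}^2x_ix_j .$$

**(a)** Take a hard Max-Cut instance from Corollary 1,
$$c(x)=\sum_{i<j}w_{ij}(x_i+x_j-2x_ix_j),\qquad\sum_{i<j} w_{ij}\le1 .$$
After an arbitrarily small decrease of the weights, $w_{ij}=B_{ij}^2/2$ for a rational symmetric matrix $B$ with zero diagonal.

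Fix a small rational $\varepsilon\in(0,1)$ and a positive rational $t=\Theta(1/n)$ with $t\le\min\{\varepsilon/(32n),\delta/3\}$. Set
$$K=tB+t^2\operatorname{diag}\Big(\sum_jw_{ij}+\frac\varepsilon n\Big)_i .$$
Then $\|K\|_F\le2t+3t^2\le3t\le\delta$.

For $|\lambda|\le1/2$ we have $|\log(1+\lambda)-\lambda+\lambda^2/2|\le|\lambda|^3$. These remainders sum to at most $27t^3$, and the diagonal of $K$ contributes at most $5t^4$ to $p_2/2$. Therefore, on the cube,
$$\Big|f_L(x)-t^2\Big(c(x)+\frac\varepsilon n\sum_ix_i\Big)\Big|\le32t^3 .$$

It follows that $\det L_S\ge1$ for every non-empty $S$, and this is trivial for $S=\emptyset$. Since $e^{f_L}$ is the multilinear extension of $\det L_S$, we get $f_L\ge0$.

Moreover, $|f_L/t^2-c|\le2\varepsilon$ on the whole cube. For small $\varepsilon$, the gap of the Max-Cut instance carries over to both the continuous and the discrete problem.

**(b)** We use the identity
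$$\log(1+\lambda)=\lambda-\lambda^2\int_0^1\frac{t\,dt}{1+t\lambda}.$$
Put $a=1/(2+2\delta)$ and $b=1/(2-\delta)$. On the cube, $|\lambda_k|\le\delta$, so $f_L\le g:=p_1-ap_2$. Thus $g$ is a non-negative DR-submodular quadratic.

The algorithm of E.1 finds $y\in\mathcal P\cap[0,1/2]^n$ with $g(y)\ge\frac12\max_{\mathcal P}f_L$. At $y$ the eigenvalues satisfy $|\lambda_k|\le\delta/2$, so
$$f_L(y)\ge g(y)-(b-a)p_2(y).$$
Since $2y$ lies in the cube, $g(2y)\ge0$, which rearranges to $g(y)\ge ap_2(y)$. Hence
$$f_L(y)\ge\Big(2-\frac ba\Big)g(y)\ge(1-2\delta)\,g(y)\ge\Big(\frac12-\delta\Big)\max_{\mathcal P}f_L .\qquad∎$$
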